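# How Many Bits Percolate through a Dropout Neural Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devlin and Sanders showed that training with dropout breaks down when the random filters leave no path across a neural network (NN). For dropconnect at depth $L$, this happens at widths below order $\sqrt{\log L}$. We determine how much further a breakdown extends when activations have finite precision. We prove that a dropconnect NN of width $W$ transmits only $O(W^2/\log L)$ bits, whatever its weights and biases, and we give a matching construction. The width needed to carry $k$ bits is therefore $\Theta(k+\sqrt{k\log L})$. We also identify the critical probability that Devlin and Sanders left open. Below it, the number of disjoint crossing paths diverges while the number of bits stays bounded. For the original dropout with binary neurons, we find the limiting number of bits exactly. It forms a staircase with infinitely many transitions inside the percolating phase.

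## I. Introduction

Machine learning relies on ever deeper NNs, which are often run with only a few bits per activation. Dropout regularises an NN by deleting random neurons [2] or random connections [3] at each training step. The second variant is called dropconnect.

Devlin and Sanders [1] connected these deletions to percolation. They estimated the probability that a path survives from input to output, and proved that NNs without biases stop learning when it is small. For dropconnect, their results give no obstruction once the width is much larger than $\sqrt{\log L}$.

A surviving path suffices to carry one bit, but most tasks need more. We therefore ask how many bits a filtered NN can carry. We call this number its *capacity*, and find that it collapses long before the paths disappear. In more detail:

- Section II defines the capacity, and Section III reviews earlier work.
- Section IV determines the capacity. Theorem 4 treats the original dropout. Theorem 7 is our main result, the bound for dropconnect, and Theorem 8 shows that its order is optimal. Proposition 5 closes the gap in the critical probability of [1].
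- Section V deduces a breakdown of dropout that allows biases and holds for every training time.

All proofs are deferred to the two appendices.

Our results concern the filtered NN, whose expected loss is what dropout minimises. They do not concern the deterministic NN that often replaces it at test time. As in [1], the depths involved are very large, and we make no claim about practical architectures.

### A. Previews of the results

Take depth $n$, width $W\sim\sqrt{c\log n}$, and dropconnect with removal probability $p$. In [1], the critical probability is shown to lie in $[e^{-4/c},e^{-1/c}]$. We show that it equals $e^{-1/c}$. Below it, order $W$ vertex-disjoint paths cross the NN. Nevertheless, the capacity stays bounded as $n\to\infty$, however small $p>0$ is.

Next take $W\sim c\log n$, the original dropout, and neurons with values in $\{0,1\}$. The capacity then has the following limits.

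| Range of $p$ | Limiting capacity in bits |
|---|---|
| $p>e^{-1/c}$ | $0$ |
| $e^{-2/c}<p<e^{-1/c}$ | $1$ |
| $e^{-5/(2c)}<p<e^{-2/c}$ | $2$ |
| $e^{-8/(3c)}<p<e^{-5/(2c)}$ | $\log_2 6$ |
| $\vdots$ | $\vdots$ |
| $p\le e^{-4/c}$ | $\infty$ |

Percolation accounts only for the first of these transitions.

## II. Preliminaries

Fix $p\in(0,1)$, and let $q=1-p$ and $\rho=\min(p,q)$. The letter $C$ denotes constants that depend only on $p$ and may change between occurrences. Logarithms without a subscript are natural, and information is measured in bits. We identify binary words with their supports.

### A. Deep learning at finite precision

As in [1], an NN has layers $0,\dots,L+1$, each of width $W$. Given an input $h^0=x$ and filters $f^\ell_{ij}\in\{0,1\}$, it computes

$$
h_i^\ell=\sigma_{\ell,i}\Big(\sum_{j=1}^W f^\ell_{ij}\,a^\ell_{ij}\,h_j^{\ell-1}+b_i^\ell\Big),\qquad F(x,f\odot w)=h^{L+1}.
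$$

The parameters $w=(a,b)$ are arbitrary real numbers.

**Definition 1 (Step activations).** Let $Q\ge2$. A function is *$Q$-step* if $\mathbb R$ can be partitioned into at most $Q$ intervals on each of which it is constant. An NN is *$Q$-step* if all its activations are. It is *binary* if every activation is $s\mapsto\mathbf 1\{s>0\}$.

Any activation becomes $2^b$-step when its argument is rounded to $b$ bits. So does any monotone activation, such as ReLU, when its value is rounded to $b$ bits.

### B. Dropout and percolation

In the *bond* model (dropconnect), the $f^\ell_{ij}$ are independent Bernoulli$(q)$ variables. In the *site* model (original dropout), each hidden neuron independently loses all its outgoing edges with probability $p$.

A *crossing path* is a directed path of retained edges from layer $0$ to layer $L+1$. Let $\theta$ be the probability that one exists. By [1, Sec. IV],

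$$
\theta^{\rm site}=(1-p^W)^L,\qquad \theta^{\rm bond}\le(1-p^{W^2})^{L+1}. \tag{1}
$$

### C. Capacity

**Definition 2 (Capacity).** Let

$$
\kappa_Q^{\rm bond}(p,W,L)=\sup I\big(X;F(X,f\odot w)\big),
$$

where $f$ follows the bond model. The supremum is over all $Q$-step NNs and all random inputs $X$ independent of $f$. Define $\kappa^{\rm site}(p,W,L)$ likewise for binary NNs in the site model.

Trivially, $\kappa_Q^{\rm bond}\le W\log_2Q$. We say that an NN *separates* $K$ inputs with error $\varepsilon$ if some function of its output identifies each of them with probability at least $1-\varepsilon$.

The *overlap* of two laws $\mu,\nu$ on a finite set is $\sum_y\min(\mu(y),\nu(y))$. It equals the largest probability of agreement under a coupling of $\mu$ and $\nu$.

## III. Related literature

### A. Percolation and contraction of information

The closest work is [1]. Polyanskiy and Wu [4] bound the contraction of information in noisy networks by percolation probabilities. Contraction factors are given for dropout and dropconnect layers by He and Goldfeld [5], and for noisy binary NNs by Zhou et al. [6].

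In the percolating phase one bit can survive almost perfectly, so the worst-case contraction factor tends to one. Such bounds then give only the trivial order $W$. We know of no earlier bound of smaller order in this phase.

Niesen, Fragouli and Tuninetti [7] showed that long cascades of a fixed channel are governed by zero-error capacity. Lemma 3 is a quantitative coupling version of their idea.

### B. Reliable storage

Makur, Mossel and Polyanskiy [8] study the survival of a single bit in layered noisy networks. The layer size needed is of order $\log L$ for bounded degrees and $\sqrt{\log L}$ for unbounded degrees.

Replacing a wire by a bundle goes back to von Neumann [9], and storing many bits in unreliable circuits to Taylor [10] and Kuznetsov [11]. Our construction for Theorem 8 combines bundles with expander codes [12], which were used for faulty memories in [13].

The constants in Theorem 4 come from coding for the Z-channel [14, 15]. The resampling step in Proposition 6 is borrowed from Haussler's packing argument [16].

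### C. Expressivity under dropout

Manita et al. [17] prove universal approximation for dropout NNs of unrestricted size. Zlokapa et al. [18] build NNs that tolerate synaptic failures. Schoenholz et al. [19] show that dropout limits signal propagation at random initialisation. Our upper bounds hold for every choice of weights.

## IV. Capacity of Dropout NNs

Both upper bounds rest on the following principle.

**Lemma 3.** *Let $Z_1,\dots,Z_{L+1}$ be a possibly inhomogeneous Markov chain with at most $M$ states at each time, and let $K\in\mathbb N$. Suppose that, at each step, every set of more than $K$ states contains two distinct states whose transition laws have overlap at least $\eta$. Then*

$$
I(Z_1;Z_{L+1})\le\log_2\big(K+Me^{-\eta L/2}\big).
$$

We apply this to $Z_\ell=h^\ell$. By data processing, it also bounds $I(X;h^{L+1})$.

### A. Site percolation

The original dropout turns ones into zeros and never the reverse. The relevant distance is therefore $d_Z(x,x')=\max(|x\setminus x'|,|x'\setminus x|)$. Define

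$$
\tau_K=\sup_m\ \max_{x^1,\dots,x^K\in\{0,1\}^m}\ \min_{i\ne j}\frac{d_Z(x^i,x^j)}m,\qquad \tau_1=\infty .
$$

By [14, Sec. III], $\tau_K>1/4$ for all $K$ and $\tau_K\to1/4$. The values for $K=2,\dots,7$ are $1,\frac12,\frac12,\frac25,\frac25,\frac38$.

**Theorem 4 (Staircase).** *Let $W(n)/\log n\to c>0$. Put $\kappa_n=\kappa^{\rm site}(p,W(n),n)$ and $p_K=\exp(-1/(c\tau_K))$.*

1. *If $p>p_{K+1}$, then $\limsup\kappa_n\le\log_2K$.*
2. *If $p<p_K$, then binary NNs can separate $K$ inputs with error tending to zero, and $\liminf\kappa_n\ge\log_2K$.*

*Hence $\kappa_n\to\log_2K$ if $p_{K+1}<p<p_K$, and $\kappa_n\to\infty$ if $p\le e^{-4/c}$.*

The difficulty in part 2 is that the NN must correct errors with neurons that are themselves dropped, and do so without losing anything in the exponent.

### B. Bond percolation

We first show that paths are plentiful up to the depth at which (1) rules them out.

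**Proposition 5.** *For every $\gamma<1$ there is a $\beta>0$ with the following property. If $W\to\infty$ and $L\le p^{-\gamma W^2}$, then with probability tending to one there are more than $\beta W$ vertex-disjoint crossing paths. In particular, for $L=n$ and $W\sim\sqrt{c\log n}$, the critical probability is $p_c=e^{-1/c}$.*

Disconnecting the NN thus requires deleting about $W^2$ edges. Confusing two states out of many is far cheaper.

**Proposition 6.** *Consider a $Q$-step layer under dropconnect. Let $\mathcal S$ be a set of at least two input vectors, in which each coordinate takes at most $Q$ values. Then there are distinct $x,x'\in\mathcal S$ whose output laws have overlap at least*

$$
\exp\Big(-\,CQ^2\log_2Q\cdot\frac{W^2}{\log_2|\mathcal S|}\Big).
$$

To see the idea, suppose that $|\mathcal S|=2^k$. We find two states that agree on a random sample of order $k$ coordinates. The sample predicts each neuron's weighted sum, and it does so well enough that a change of measure of cost $O(W/k)$ makes that neuron's two outputs coincide. There are $W$ neurons. The main work is to make this valid for arbitrary weights, including weights of very different magnitudes.

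**Theorem 7.** *For all $W\ge1$ and $L,Q\ge2$,*

$$
\kappa_Q^{\rm bond}(p,W,L)\le CQ^2\log_2Q\cdot\frac{W^2}{\log L}.
$$

**Theorem 8.** *There is a $\delta=\delta(p)>0$ such that, for all $L$ and all integers $1\le k\le\delta W$, some binary NN under dropconnect separates $2^k$ inputs with error at most $(L+1)e^{-\delta W^2/k}$.*

**Corollary 9.** *The following hold with implied constants that depend only on $p$ and $Q$.*

1. *Let $\gamma<1$. For all large $W$ and all $2\le L\le p^{-\gamma W^2}$,*
$$
\kappa_Q^{\rm bond}(p,W,L)=\Theta\big(\min\{W,\ W^2/\log L\}\big).
$$
2. *For $k\in\mathbb N$ and $L\ge2$, the least width with $\kappa_Q^{\rm bond}\ge k$ is $\Theta(k+\sqrt{k\log L})$.*

For example, at $L=\exp(W^{3/2})$ there are order $W$ disjoint crossing paths, but the capacity is of order $\sqrt W$.

## V. Breakdown of Dropout despite Percolation

### A. The dropout objective

Let $(X,Y)$ be a labelled example, independent of the filters, with $Y$ uniform on $K$ classes. Let an arbitrary readout turn the output of the NN into class probabilities. Write $D(w)$ for the dropout objective under the cross-entropy loss.

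**Corollary 10.** *For every $Q$-step NN under dropconnect with $L\ge2$, and every readout,*

$$
D(w)\ge\log_2K-CQ^2\log_2Q\cdot\frac{W^2}{\log L}.
$$

*If $Q$ is fixed and $W=o(\sqrt{\log K\,\log L})$, then $\inf_wD(w)\ge(1-o(1))\log_2K$.*

In this regime the best possible loss is, to leading order, that of ignoring the input.

### B. Discussion

*Longer training does not help.* The breakdown theorem of [1] bounds how far the parameters move in a given time. Corollary 10 holds at every parameter value. It therefore allows biases and needs no assumption on the gradients, step sizes or initialisation.

*The mechanism is rounding a weighted sum.* Theorem 7 fails if either the rounding or the summation is removed.

**Proposition 11.** *Under dropconnect:*

1. *ReLU NNs without rounding can separate any finite number of inputs with error $1-\theta^{\rm bond}$.*
2. *If each neuron may apply any Boolean function to its vector of filtered inputs, then $\lfloor e^{qW/1000}\rfloor$ inputs can be separated with error at most $(L+1)2^We^{-q^2W^2/2000}$.*

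By part 2, no argument that uses only the graph, the filters and the number of values per neuron could prove Theorem 7.

## VI. Conclusion

At fixed precision, the percolation thresholds of [1] are the thresholds for carrying one bit. Under dropconnect, carrying $k$ bits multiplies the required width $\sqrt{\log L}$ by order $\sqrt k$, until the trivial requirement of order $k$ takes over. Under the original dropout with binary neurons, each number of classes has an exact threshold given by a coding constant.

Three questions remain. We have not determined the optimal dependence on $Q$, the leading constant in Corollary 9, or whether gradient-based training finds NNs near capacity.

## References

[1] F. Devlin and J. Sanders. Dropout neural network training viewed from a percolation perspective. arXiv:2512.13853.

[2] G. Hinton et al. Improving neural networks by preventing co-adaptation of feature detectors. arXiv:1207.0580.

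[3] L. Wan et al. Regularization of neural networks using DropConnect. ICML, 2013.

[4] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.

[5] H. He and Z. Goldfeld. Information-theoretic generalization bounds for deep neural networks. arXiv:2404.03176.

[6] C. Zhou, Q. Zhuang, M. Mattina and P. Whatmough. Information contraction in noisy binary neural networks and its implications. arXiv:2101.11750.

[7] U. Niesen, C. Fragouli and D. Tuninetti. On the capacity of line networks. *IEEE Trans. Inf. Theory* 53, 2007.

[8] A. Makur, E. Mossel and Y. Polyanskiy. Broadcasting on random directed acyclic graphs. arXiv:1811.03946.

[9] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

[10] M. Taylor. Reliable information storage in memories designed from unreliable components. *Bell Syst. Tech. J.* 47, 1968.

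[11] A. Kuznetsov. Information storage in a memory assembled from unreliable components. *Probl. Inf. Transm.* 9, 1973.

[12] M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory* 42, 1996.

[13] S. Chilappagari and B. Vasić. Fault tolerant memories based on expander graphs. IEEE Information Theory Workshop, 2007.

[14] A. Lebedev, V. Lebedev and N. Polyanskii. Two-stage coding over the Z-channel. arXiv:2010.16362.

[15] N. Polyanskii and Y. Zhang. Codes for the Z-channel. arXiv:2105.01427.

[16] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 1995.

[17] O. Manita, M. Peletier, J. Portegies, J. Sanders and A. Senen-Cerda. Universal approximation in dropout neural networks. arXiv:2012.10351.

[18] A. Zlokapa et al. Fault-tolerant neural networks from biological error correction codes. arXiv:2202.12887.

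[19] S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. arXiv:1611.01232.

[20] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 1968. See also V. Petrov, *Sums of Independent Random Variables*, 1975, Ch. III.

[21] T. Richardson and R. Urbanke. *Modern Coding Theory*, 2008, Ch. 8.

## Appendix A: Auxiliary lemmas

Let $\chi(s)=\max(-1,\min(1,s))$. For a real vector $y$ and $\lambda>0$, define

$$
S(y)=\sum_jf_jy_j,\qquad m_\lambda(y)=\sum_j\chi(\lambda y_j),\qquad v_\lambda(y)=\sum_j\chi(\lambda y_j)^2,
$$

where the $f_j$ are independent Bernoulli$(q)$ variables. The function $\lambda\mapsto v_\lambda(y)$ is continuous and nondecreasing. It runs from $0$ to $v_\infty(y)$, the number of nonzero entries of $y$.

An *$r$-sample* is a set $R$ that contains each index independently with probability $r$. We write $y_R$ for the restriction of $y$ to $R$.

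We use Esseen's inequality [20]. It states that there is an absolute constant $A$ such that, for independent $X_j$ with independent copies $X_j'$,

$$
\sup_t\mathbb P\Big(t\le\sum_jX_j\le t+1/\lambda\Big)\le A\Big(\sum_j\mathbb E\min\{1,\lambda^2(X_j-X_j')^2\}\Big)^{-1/2}.
$$

In particular,

$$
\sup_t\mathbb P\big(|S(y)-t|\le2/\lambda\big)\le\frac{4A}{\sqrt{2pq\,v_\lambda(y)}}. \tag{2}
$$

**Lemma 12.** *If $v:=v_\lambda(y)\ge2/\rho^2$ and $|m_\lambda(y)|\le\rho v/2$, then both $\mathbb P(S(y)\le0)$ and $\mathbb P(S(y)\ge0)$ are at least $\frac14e^{-2v/(pq)}$.*

*Proof.* By symmetry it suffices to treat $E=\{S(y)\le0\}$. Put $u_j=\chi(\lambda y_j)$. Let $\mathbb P'$ make the $f_j$ independent Bernoulli$(q_j)$, where

$$
q_j=0\ \text{ if }u_j=1,\qquad q_j=1\ \text{ if }u_j=-1,\qquad q_j=q-\rho u_j\ \text{ otherwise}.
$$

Under $\mathbb P'$ we have $\lambda S(y)\le\sum_jf_ju_j$ almost surely. In all three cases, $q_ju_j\le qu_j-\rho u_j^2$. Hence $\sum_jf_ju_j$ has mean at most $-\rho v/2$ and variance at most $v/4$. Chebyshev's inequality gives $\mathbb P'(E)\ge1-1/(\rho^2v)\ge1/2$.

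Since $|q_j-q|\le|u_j|$, we have

$$
\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le\sum_j\frac{(q_j-q)^2}{pq}\le\frac v{pq}.
$$

By data processing, the left side is at least $\mathbb P'(E)\log(1/\mathbb P(E))-\log2$. Rearranging proves the lemma. ∎

The next lemma says that a sample estimates $m_\lambda$ at all scales at once.

**Lemma 13.** *For a fixed vector $z$ and an $r$-sample $R$, let*

$$
\Delta_R(z)=\sup_{\lambda>0}\Big(\big|m_\lambda(z)-r^{-1}m_\lambda(z_R)\big|-\frac\rho4v_\lambda(z)\Big).
$$

*Then $\Delta_R(z)\ge0$ and $\mathbb E\Delta_R(z)\le C/r$.*

*Proof.* Nonnegativity follows by letting $\lambda\downarrow0$. Discard the zero entries and order the rest so that $|z_1|\ge|z_2|\ge\cdots$.

The variables $\zeta_j=1-\mathbf 1\{j\in R\}/r$ are independent and centred, with $\mathbb E\zeta_j^2\le r^{-1}$ and $\mathbb E\zeta_j^4\le r^{-3}$. Let $N\ge1/r$ be an integer. If $|u_j|\le1$ and $\sum_ju_j^2\le N$, then

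$$
\mathbb E\Big(\sum_ju_j\zeta_j\Big)^4\le\frac{3N^2}{r^2}+\frac N{r^3}\le\frac{4N^2}{r^2}. \tag{3}
$$

Let $M_N$ be the supremum of $|\sum_j\zeta_j\chi(\lambda z_j)|$ over all $\lambda$ with $v_\lambda(z)\le N$. We split the sum at $j=N$.

The numbers $|\chi(\lambda z_j)|$ lie in $[0,1]$ and are nonincreasing in $j$. By summation by parts, the terms with $j\le N$ contribute at most $\max_{i\le N}|\sum_{j\le i}\zeta_j\operatorname{sgn}z_j|$.

If there are terms with $j>N$, let $\lambda_N$ be the largest $\lambda$ with $v_\lambda(z)\le N$. Then $\lambda_N|z_j|<1$ for $j>N$, since otherwise $v_{\lambda_N}(z)\ge N+1$. These terms are therefore linear in $\lambda$ on $(0,\lambda_N]$, and contribute at most $|\sum_{j>N}\zeta_j\lambda_Nz_j|$.

Doob's inequality and (3) now give $\|M_N\|_4\le4\sqrt{N/r}$. With $N_s=2^s\lceil1/r\rceil$,

$$
\Delta_R(z)\le M_{N_0}+\sum_{s\ge1}\big(M_{N_s}-\rho N_s/8\big)_+ .
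$$

Using $(M-a)_+\le M^4/a^3$, we obtain $\mathbb E\Delta_R(z)\le C/r+\sum_{s\ge1}C/(r^2N_s)\le C/r$. ∎

**Lemma 14 (One neuron).** *Let $R_1,R_2$ be independent $r$-samples of $[W]$. There is a function $\Psi(z)=\Psi(z;R_1,R_2)\ge0$ with the following properties.*

1. *For every fixed $z\in\mathbb R^W$, $\mathbb E\Psi(z)\le CQ^2/r$.*
2. *Fix any outcome of $R_1,R_2$. If $z,z'$ agree on $R_1\cup R_2$ and $\sigma$ is $Q$-step, then the laws of $\sigma(S(z))$ and $\sigma(S(z'))$ have overlap at least $e^{-\Psi(z)-\Psi(z')}$.*

*Proof.* Put $B=32A^2Q^2/(pq)$, and define

$$
\lambda=\inf\{\mu>0:v_\mu(z_{R_1})\ge B\}\in(0,\infty],\qquad N(z)=v_\lambda(z).
$$

Let $\tilde z$ keep the entries of $z$ with $j\notin R_1$ and $\lambda|z_j|\le1$, and be zero elsewhere. If $\lambda=\infty$, set $\tilde z=0$. For a large constant $C_0=C_0(p)$, define

$$
\Psi(z)=C_0\big(1+N(z)+\Delta_{R_2}(\tilde z)\big).
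$$

*Part 1.* The vector $\tilde z$ is independent of $R_2$, so Lemma 13 gives $\mathbb E\Delta_{R_2}(\tilde z)\le C/r$.

Let $s\ge2B/r$. If $v_\infty(z)\le s$, then $N(z)\le s$. Otherwise, choose a deterministic $\mu$ with $v_\mu(z)=s$. The event $N(z)>s$ forces $\lambda>\mu$, and hence $v_\mu(z_{R_1})<B\le rs/2$. Now $v_\mu(z_{R_1})$ is a sum of independent $[0,1]$-valued variables with mean $rs$. By Chernoff's bound, $\mathbb P(N(z)>s)\le e^{-rs/8}$. Thus $\mathbb EN(z)\le(2B+8)/r$.

*Part 2.* The vectors $z,z'$ have the same $\lambda$, and $\tilde z,\tilde z'$ agree on $R_2$. Write

$$
N=N(z)+N(z'),\qquad \Delta=\Delta_{R_2}(\tilde z)+\Delta_{R_2}(\tilde z').
$$

If $\lambda=\infty$, independent filters remove all nonzero entries of both vectors with probability $p^N$, which suffices.

Assume that $\lambda<\infty$. Couple the two neurons by using the same filters on $R_1$ and independent filters elsewhere. Put $y=(\tilde z,-\tilde z')\in\mathbb R^{2W}$. Then $V=S(y)$ is the difference between the contributions of $\tilde z$ and $\tilde z'$.

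*Step 1: $V$ can lie on either side of zero.* Agreement on $R_2$ gives

$$
|m_\mu(y)|\le\Delta+\rho\, v_\mu(y)/4\qquad\text{for every }\mu>0.
$$

Put $h=4\Delta/\rho+2/\rho^2$ and $\eta=\frac14e^{-2h/(pq)}$. If $v_\infty(y)\le h$, then $\mathbb P(V=0)\ge p^h\ge\eta$. Otherwise, apply Lemma 12 at a scale $\mu$ with $v_\mu(y)=h$. In both cases,

$$
\mathbb P(V\le0)\ge\eta,\qquad\mathbb P(V\ge0)\ge\eta .
$$

*Step 2: $V$ can be small.* Let $\pi=\mathbb P(|V|\le2/\lambda)$. We claim that $\pi\ge\eta/(2+N)$.

We may suppose that $\pi<\eta/2$. Then $\chi(\lambda V)$ takes each of the values $\pm1$ with probability at least $\eta/2$, so its variance is at least $\eta$. Resampling the $j$th filter changes $\chi(\lambda V)$ by at most $\lambda|y_j|$. It causes no change when $|V|>2/\lambda$, because $\lambda|y_j|\le1$. The Efron–Stein inequality gives

$$
\eta\le\pi\sum_j\lambda^2y_j^2\le\pi N,
$$

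which proves the claim.

*Step 3: the shared filters avoid the jumps of $\sigma$.* Outside $R_1$, the two vectors together have at most $N$ entries of modulus greater than $1/\lambda$. These are all removed with probability at least $p^N$, independently of $V$. Condition on filters outside $R_1$ for which this happens and $|V|\le2/\lambda$.

The two sums are then $U+t$ and $U+t'$, where $U=S(z_{R_1})$ and $t,t'$ are constants with $|t-t'|\le2/\lambda$. The outputs can differ only if $U+t$ is within $2/\lambda$ of one of the at most $Q-1$ breakpoints of $\sigma$. Since $v_\lambda(z_{R_1})=B$, inequality (2) bounds this probability by $(Q-1)/(2Q)<1/2$.

Altogether, the outputs agree with probability at least $p^N\eta/(2(2+N))$. This is at least $e^{-C_0(2+N+\Delta)}$ when $C_0$ is large enough. ∎

## Appendix B: Remaining proofs

**Proof of Lemma 3.** Start one copy of the chain from each state, and let copies that meet move together from then on.

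Suppose that $N>K$ states are occupied. By hypothesis, we can greedily select $\lceil(N-K)/2\rceil$ disjoint pairs of them with overlap at least $\eta$. Couple each pair maximally, and move the other states independently. The expected number of pairs that merge is at least $\eta(N-K)/2$, and the number of pairs is at most $N-K$. Hence $\mathbb E(N-K)_+$ contracts by a factor $1-\eta/2$ at every step.

Given the entire past, each copy has the correct transition law. We thus obtain a random map $\Phi$, independent of $Z_1$, such that $(Z_1,\Phi(Z_1))$ has the law of $(Z_1,Z_{L+1})$. It satisfies $\mathbb E|\operatorname{im}\Phi|\le K+Me^{-\eta L/2}$. Finally,

$$
I(Z_1;\Phi(Z_1))\le I(Z_1;\Phi(Z_1)\mid\Phi)\le\mathbb E\log_2|\operatorname{im}\Phi|,
$$

and Jensen's inequality completes the proof. ∎

**Proof of Theorem 4.** Put $\gamma=1/(c\log(1/p))$, so that $n=p^{-(\gamma+o(1))W}$. Then $p<p_K$ is equivalent to $\gamma<\tau_K$, and $p>p_{K+1}$ to $\gamma>\tau_{K+1}$.

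*Part 1.* Any $K+1$ states include a pair with $d_Z(x,x')\le\tau_{K+1}W$. Use the same filters on $x\cap x'$. Couple the removal of all of $x\setminus x'$ with the removal of all of $x'\setminus x$, so that both occur with probability $p^{d_Z(x,x')}$. The filtered states then coincide.

Lemma 3 therefore applies with $M=2^W$ and $\eta=p^{\tau_{K+1}W}$. Since $\eta n$ grows as a positive power of $n$, we have $2^We^{-\eta n/2}\to0$.

*Part 2: construction.* Assume that $K\ge2$. Choose $\tau<\tau_K$ and $\varepsilon\in(0,1)$ with $(1-\varepsilon)\tau>\gamma$, and an integer $u>3\gamma/\varepsilon$. Take words $x^1,\dots,x^K\in\{0,1\}^m$ with pairwise distances $d_Z>\tau m$. By repeating coordinates, make $m$ so large that $s=\lfloor\tau m\rfloor-2u$ satisfies $(1-\varepsilon)s/m>\gamma$.

Split each layer into $m$ *memory groups* of size $\lfloor(1-\varepsilon)W/m\rfloor$ and three *registers* $\mathsf a,\mathsf b,\mathsf o$ of size $\lfloor\varepsilon W/3\rfloor$. Neurons in one group or register have the same weights and bias, and hence the same value. A group or register *fails* at a step if all its neurons are dropped.

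Using weights $\pm1$, each group or register can compute a constant, an OR or a NOR of those in the previous layer. A failed one is read as $0$. Unless instructed otherwise, each copies itself. The $k$th input places $x^k$ in memory.

A *test for $k$* is a set of positions that omits at most $u$ zeros and at most $u+s$ ones of $x^k$. It *passes* if the memory is read as agreeing with $x^k$ at all its positions.

The NN cycles through phases $j=1,\dots,m$. Each instruction below takes one layer. Phase $j$ first sets $\mathsf o\leftarrow0$. Then, for every $k$ with $x_j^k=1$ and every test for $k$, it does the following:

1. Set $\mathsf b\leftarrow0$.
2. For each position $i$ of the test, load memory bit $i$ into $\mathsf a$, negated if $x^k_i=1$, and then set $\mathsf b\leftarrow\mathsf b\vee\mathsf a$.
3. Set $\mathsf a\leftarrow\neg\mathsf b$, and then $\mathsf o\leftarrow\mathsf o\vee\mathsf a$.

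The phase ends by overwriting memory group $j$ with $\mathsf o$. If no register fails, it writes $1$ exactly when one of its tests passes. A full cycle takes $T$ layers, where $T$ does not depend on $n$.

*Part 2: analysis.* Suppose that every $2T$ consecutive steps contain at most $u$ register failures and at most $s$ memory failures. The probability that this does not hold is

$$
O\Big(n\,p^{u\lfloor\varepsilon W/3\rfloor}+n\,p^{s\lfloor(1-\varepsilon)W/m\rfloor}\Big)\to0 .
$$

Let the input be $x^k$. We show by induction that every phase without a register failure writes the correct bit.

Consider a position that would be misread at some time during the current phase. Either it was last written by a phase with a register failure, or its group has failed since it was last set. All these failures lie within $2T$ consecutive steps, and distinct positions correspond to distinct failures. A memory failure can only turn a one into a zero. Hence at most $u$ zeros and at most $u+s$ ones of $x^k$ are ever misread during the phase. The test for $k$ that omits them passes.

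Suppose that a test for $k'\ne k$ passes. Every position at which $x^k$ and $x^{k'}$ differ is then omitted by the test or misread. This gives

$$
|x^k\setminus x^{k'}|\le u+(u+s),\qquad |x^{k'}\setminus x^k|\le(u+s)+u.
$$

Both bounds are at most $\tau m$, a contradiction. The induction is complete.

The same tests, applied to the output layer, identify $k$. Fano's inequality then gives $\liminf\kappa_n\ge\log_2K$. The last assertion of the theorem follows because $\tau_K>1/4$ for every $K$. ∎

**Proof of Proposition 5.** Choose $\varepsilon\in(0,1/4)$ with $1-3\varepsilon>\gamma$. Put $J=\lceil2/\varepsilon^2\rceil$ and $\beta=\varepsilon/J$.

If there are at most $\beta W$ disjoint crossing paths, Menger's theorem gives a set $U$ of at most $\beta W$ vertices that meets every crossing path. Let $A_\ell$ be the set of vertices in layer $\ell$ reachable from layer $0$ while avoiding $U$, and let $a_\ell=|A_\ell|/W$. Then $a_0\ge1-\varepsilon$ and $a_{L+1}=0$.

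Every edge from $A_\ell$ to a vertex of layer $\ell+1$ outside $A_{\ell+1}\cup U$ has been removed. There are at least $e_\ell W^2$ such edges, where $e_\ell=a_\ell(1-a_{\ell+1}-\beta)$.

Let $t$ be the first layer with $a_t<\varepsilon$, and let $s$ be the last layer before $t$ with $a_s\ge1-\varepsilon$. For $s\le\ell<t$,

$$
e_\ell\ge\varepsilon^2/2\qquad\text{and}\qquad e_\ell\ge a_\ell-a_{\ell+1}-\beta .
$$

Sum over the first $\min(J,t-s)$ of these layers. If $t-s\ge J$, the first inequality gives a total of at least $1$. Otherwise, the second gives at least $1-3\varepsilon$.

So at most $J$ complete bipartite graphs in consecutive layers, with at least $(1-3\varepsilon)W^2$ edges in total, have been removed. By a union bound, this has probability at most

$$
(L+1)\,4^{JW}p^{(1-3\varepsilon)W^2}\to0 .
$$

At the critical scaling, $p<e^{-1/c}$ implies $n\le p^{-\gamma W^2}$ for some $\gamma<1$ and all large $n$, so $\theta^{\rm bond}\to1$. If $p>e^{-1/c}$, then $\theta^{\rm bond}\to0$ by (1). ∎

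**Proof of Proposition 6.** Let $k=\log_2|\mathcal S|$, so that $1\le k\le W\log_2Q$. Put $r=k/(16W\log_2Q)$. Draw independent $r$-samples $R_1,R_2$, and let $R=R_1\cup R_2$.

Independently, draw $X$ uniformly from $\mathcal S$. Then draw $X'$ uniformly among the elements of $\mathcal S$ that agree with $X$ on $R$. Conditionally on $(R_1,R_2)$, each of $X$ and $X'$ is uniform on $\mathcal S$. Hence each of them, taken alone, is independent of $(R_1,R_2)$.

Given $R$, the probability that $X=X'$ is the number of distinct restrictions of $\mathcal S$ to $R$, divided by $|\mathcal S|$. This is at most $Q^{|R|}2^{-k}$. Markov's inequality gives $\mathbb P(|R|>8rW)\le1/4$, and $Q^{8rW}=2^{k/2}$. Therefore

$$
\mathbb P(X\ne X')\ge\tfrac34-2^{-1/2}>\tfrac1{25}.
$$

For neuron $i$, put $z^i(x)=(a_{ij}x_j)_j$, and define

$$
\Sigma=\sum_{i=1}^W\big(\Psi(z^i(X))+\Psi(z^i(X'))\big).
$$

By the independence just noted and part 1 of Lemma 14, $\mathbb E\Sigma\le CQ^2W/r$. Since $\Sigma\ge0$, some outcome has both $X\ne X'$ and $\Sigma\le25\,\mathbb E\Sigma$.

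Fix that outcome. Apply part 2 of Lemma 14 to each neuron, absorbing its bias into its activation. Under dropconnect, different neurons have independent filters. The product of the couplings therefore makes the two layers agree with probability at least

$$
e^{-\Sigma}\ge\exp\big(-CQ^2\log_2Q\cdot W^2/k\big).\qquad∎
$$

**Proof of Theorem 7.** Let $\Gamma=CQ^2\log_2Q$ be the constant in Proposition 6, with $C\ge1$. Put $k=2\Gamma W^2/\log L$. If $k\ge W\log_2Q$, the trivial bound suffices.

Otherwise $\log L>2Q^2W$, so $Q^W\le L$. By Proposition 6, Lemma 3 applies with $K=\lfloor2^k\rfloor$ and $\eta=e^{-\Gamma W^2/k}=L^{-1/2}$. Thus

$$
\kappa_Q^{\rm bond}\le\log_2\big(2^k+Le^{-\sqrt L/2}\big)\le k+2Le^{-\sqrt L/2}\le k+\frac C{\log L}.\qquad∎
$$

**Proof of Theorem 8.** We use the standard existence of expanders [12, 21]. There are absolute constants $d,m_0\in\mathbb N$ and $\alpha>0$ such that, for every even $m\ge m_0$, there is a bipartite graph with the following properties. It has $m$ *bits* of degree $d$ and $m/2$ *checks* of degree $2d$. Every set $E$ of at most $\alpha m$ bits has at least $\frac{15}{16}d|E|$ neighbours.

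It follows that at least $\frac78d|E|$ checks meet such a set $E$ exactly once. The words with even parity on every check therefore form a code of minimum distance greater than $\alpha m$, with at least $2^{m/2}$ words. Take $m=2\max(k,m_0)$.

*A correcting circuit.* We use OR and NOR gates on the values $0$, $1$ and "undefined". An OR gate has output $1$ if some input is $1$, output $0$ if all inputs are $0$, and is undefined otherwise. A NOR gate is its negation.

The *vote* of a check for its bit $i$ is the parity of its other bits. A *round* recomputes each bit $i$ by its own three-layer circuit:

1. The first layer copies and negates the other bits in the checks of $i$.
2. The second layer has one NOR gate for each set of more than $d/2$ checks of $i$ and each assignment to their other bits that makes all their votes $1$. The gate tests for that assignment.
3. The third layer takes the OR of these gates.

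For an absolute constant $g$, all fan-ins are at most $g$ and each layer has at most $gm$ gates.

Fix a codeword. Let $E$ be the set of *wrong* bits, meaning those that are undefined or differ from the codeword. Call $i$ *exposed* if at least $d/2$ of its checks contain a wrong bit other than $i$.

A bit that is not exposed is recomputed correctly. If its true value is $1$, its unaffected checks make one second-layer gate equal to $1$. If its true value is $0$, every second-layer gate involves an unaffected check and so equals $0$.

Suppose that $|E|\le\alpha m/4$. At most $d|E|/8$ edges from $E$ lead to checks that meet $E$ more than once. Hence at most $|E|/4$ bits of $E$ are exposed. If $G$ is a set of at most $|E|$ exposed bits outside $E$, expansion gives

$$
\tfrac{15}{16}d(|E|+|G|)\le d|E|+\tfrac12d|G|,
$$

so $|G|\le|E|/7$. In total, at most $|E|/2$ bits are exposed.

*Implementation.* Replace each bit and gate by a group of $s=\lfloor W/(gm)\rfloor$ neurons. For small $\delta$ we have $s\ge1$, and so $s\ge W/(2gm)$. Put $\beta=q/(4g)$. A group has value $1$ if at least $(1-\beta)s$ of its neurons fire, value $0$ if at most $\beta s$ fire, and is undefined otherwise.

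Each neuron counts its retained edges from firing neurons in the input groups of its gate. An OR neuron fires when the count exceeds $qs/4$, and a NOR neuron fires when it does not. If the gate's output is defined, say that a neuron *errs* when it outputs the opposite value.

If all input groups have value $0$, the count is at most $g\beta s=qs/4$, and no neuron errs. If some input group has value $1$, the count is binomial with mean at least $qs/2$, and a neuron errs with probability at most $e^{-qs/16}$. Given the previous layer, these events are independent.

Call a gate *faulty* if more than $\beta s$ of its neurons err. If a gate is not faulty and its output is defined, then its group has that value. More than $\alpha m/24$ faulty gates in one layer require more than $\alpha\beta ms/24$ errors. This has probability at most

$$
2^W\exp\big(-\alpha\beta q\,ms^2/384\big)\le e^{-\delta W^2/k}.
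$$

The inequality holds for small $\delta$, because $ms^2\ge W^2/(8g^2m_0k)$ and $k\le\delta W$.

*Conclusion.* Input a codeword with each bit repeated $s$ times. Apply successive rounds, and finish with at most two layers of copying gates. Except with probability $(L+1)e^{-\delta W^2/k}$, no layer has more than $\alpha m/24$ faulty gates.

Within a round, each faulty gate affects only one recomputed bit. A round therefore leaves at most $|E|/2+\alpha m/8$ wrong bits, which preserves $|E|\le\alpha m/4$. The output has at most $\alpha m/4+\alpha m/12<\alpha m/2$ wrong bits, so it determines the codeword. ∎

**Proof of Corollary 9.** Theorem 7 and the trivial bound give the upper bound in part 1 and the lower bound in part 2.

For the converses, Fano's inequality shows that separating $2^k$ inputs with error at most $1/20$ yields at least $0.95k-0.29\ge k/2$ bits. Put $\mu=\min\{W,W^2/\log L\}$. If $1\le k\le\delta\mu/6$, the error in Theorem 8 is at most $(L+1)L^{-6}<1/20$. Applying this with $2k$ in place of $k$ proves part 2. Taking $k=\lfloor\delta\mu/6\rfloor$ proves part 1 when $\mu\ge6/\delta$.

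If $\mu<6/\delta$, use the binary NN with all weights $1$ and no biases. It separates the all-zero and all-one inputs with error $1-\theta^{\rm bond}$. By Proposition 5, this is below $1/20$ for large $W$. The capacity is then at least $1/2\ge\delta\mu/12$. ∎

**Proof of Corollary 10.** Write $F=F(X,f\odot w)$. The cross-entropy loss of any readout is at least $H(Y\mid F)=\log_2K-I(Y;F)$. By data processing, $I(Y;F)\le I(X;F)$. Now apply Theorem 7. ∎

**Proof of Proposition 11.** *Part 1.* Use weights $1$, no biases, and the inputs $(2W^{L+2})^j\mathbf 1$ for $j=1,\dots,K$. The sum of the outputs is $(2W^{L+2})^j$ times the number of crossing paths. If a crossing path exists, that number lies in $[1,W^{L+2}]$, so the sum determines $j$.

*Part 2.* Two independent uniform words satisfy $|x\setminus x'|<W/5$ with probability at most $e^{-W/200}$. By a union bound, there is a code of $\lfloor e^{qW/1000}\rfloor$ words with $|x\setminus x'|\ge W/5$ for all ordered pairs of distinct words.

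Let neuron $i$ see the filtered vector $y$. It selects the first codeword $x'$ with $|y\setminus x'|\le qW/20$ and outputs $x'_i$, or outputs $0$ if there is none.

Suppose that the previous layer is within Hamming distance $qW/20$ of the codeword $x$. Then $x$ always qualifies. For any other codeword $x'$, at least $W/10$ firing neurons lie outside $x'$, so $x'$ qualifies with probability at most $e^{-qW/80}$. Each neuron thus errs independently with probability at most $e^{-qW/100}$. More than $qW/20$ neurons err with probability at most $2^We^{-q^2W^2/2000}$. A union bound over the layers completes the proof. ∎
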